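# ONE PERTURBATION, EVERY EXAMPLE: WHEN ORTHOSAM ACTS AS PER-EXAMPLE SAM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sharpness-Aware Minimization (SAM) tends to generalize better when fewer examples share a perturbation. OrthoSAM shares one orthogonal perturbation across the batch, with the aim of treating singular directions evenly. We ask how it treats the *examples*. We prove that each example receives at least a fraction $\cos(\theta+\phi)$ of its own worst-case perturbation, where $\theta$ and $\phi$ measure the overlap of its backward and forward vectors with the rest of the batch. The bound is sharp and holds however unequal the per-example gradient norms are. When the angles are small, OrthoSAM reproduces the first-order regularizer of per-example SAM, and its sharpness is close to the Hessian trace. For batches of any size, with arbitrary activations and Gaussian backward vectors, we compute the fraction explicitly, with an error that is optimal up to logarithms. For $b\le n$ isotropic examples with gradient norms $s_j$ in an $n\times n$ layer, it is $1-\frac1n\sum_j\big(\frac{s_j}{s_i+s_j}\big)^2$. Under an angle condition, we also show that full-batch OrthoSAM fits every example with no error floor from the perturbation radius.

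## 1 INTRODUCTION

SAM (Foret et al., 2021) trains a network by taking gradients at adversarially perturbed weights. Its benefit depends on how many examples share one perturbation. Smaller groups tend to generalize better, a phenomenon known as m-sharpness. The extreme case, 1-SAM, gives every example its own perturbation. It is also the least convenient variant, because no two examples are evaluated at the same weights.

OrthoSAM (Anonymous, 2026) replaces the normalized gradient by its polar factor in both the ascent and the descent step. Its authors explain the gains in terms of singular directions: SAM concentrates on a few of them, and the polar factor weights all of them equally. Singular directions, however, are mixtures of examples. This explanation does not say what happens to any one example, or even whether its loss goes up.

We study that question and find that **one orthogonal perturbation can do the work of a number of per-example perturbations proportional to the layer width**. For exactly orthogonal examples this is immediate. In general, gradient norms within a batch can differ by many orders of magnitude, so a slight overlap with a heavy example could overwhelm a light one. This happens for SAM, and we prove that it does not happen for the polar factor. Our contributions are as follows:

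- We prove a sharp deterministic lower bound on the effect of the orthogonal perturbation on each example, independent of all gradient norms (Theorem 4.1). We use it to identify OrthoSAM's regularizer and sharpness (Corollaries 4.2 and 4.3).
- In a Gaussian backpropagation model, we determine this effect for the exact polar factor, uniformly over batch sizes, gradient norms, activations and correlations between examples (Theorem 4.4 and Corollary 4.5).
- We obtain a per-example convergence guarantee that uses the orthogonality of both steps (Theorem 4.6).

## 2 RELATED WORK

**Per-Example Perturbations.** The dependence of SAM on micro-batch size was reported by Foret et al. (2021) and studied by Andriushchenko & Flammarion (2022) and Behdin et al. (2023). Wen et al. (2023) show that full-batch SAM regularizes the top Hessian eigenvalue, whereas SAM with batch size one regularizes the trace. Baek et al. (2024) analyze the robustness of 1-SAM to label noise. Spectral perturbations were also proposed by Zhong et al. (2026), who likewise find that they work best with an orthogonalized descent. To our knowledge, they have not been related to 1-SAM.

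**Orthogonalizing Sums of Outer Products.** Wang et al. (2025) show that Muon (Jordan et al., 2024) balances rare and frequent associations when embeddings are orthogonal. Kim et al. (2026) treat isotropic Gaussian embeddings with power-law weights and a ridge-regularized polar map, and find which terms are recovered up to logarithmic factors. Paquette et al. (2026) derive risk dynamics and aggregate drift constants for independent Gaussian pairs in the proportional limit, with a dynamical theorem at positive ridge. They also remark that, for batches much smaller than the width, whitening essentially acts example by example. Theorem 4.1 makes this observation a sharp inequality for arbitrary data. Theorem 4.4 gives the value of each individual term with no ridge, no proportional limit, and no assumption on weights or activations.

**Matrix Tools.** Theorem 4.1 rests on the subdifferential of the nuclear norm (Watson, 1992). Li (1997) gives conditioning-free Frobenius bounds for the polar factor under multiplicative perturbations. Those bounds accumulate the overlaps of the whole batch, whereas ours involves only one example's angles. The fixed-point equation in Lemma A.2 is the classical one for separable covariance models (Paul & Silverstein, 2009), and Cheng & Montanari (2024) give dimension-free results for equal weights. We need an error bound for arbitrary weights. Our proof uses a ratio familiar from volume sampling (Deshpande et al., 2006) and a log-determinant estimate in the spirit of Barvinok (1999).

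## 3 SHARED AND PER-EXAMPLE PERTURBATIONS

Consider a layer $W\in\mathbb R^{m\times n}$ with $m\ge n$. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_*$ for the nuclear norm, and $|\cdot|$ for vector length. The letter $C$ denotes absolute constants. For a compact SVD $G=USV^\top$, let $\operatorname{polar}(G)=UV^\top$. With spectral radius $\rho'$, the idealized OrthoSAM step is

$$\tilde W=W+\rho'\operatorname{polar}(\nabla\mathcal L(W)),\qquad W^+=W-\eta\operatorname{polar}(\nabla\mathcal L(\tilde W)).\tag{1}$$

For a fully connected layer, the gradient of a batch of $b$ examples is

$$G=\sum_{i=1}^b s_i\,\delta_ih_i^\top,\tag{2}$$

where $h_i$ is the normalized input, $\delta_i$ is the normalized backward vector, and $s_i>0$ is the gradient norm of example $i$. We define the **share** of example $i$ in a perturbation direction $Q$ with $\|Q\|\le1$ as

$$\alpha_i=\delta_i^\top Qh_i\in[-1,1].$$

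It is the first-order increase in that example's loss, divided by the largest increase possible at the same radius. Layerwise 1-SAM uses the direction $\delta_ih_i^\top$ for example $i$, so all its shares equal one.

**Limitation of a Shared Euclidean Perturbation.** For SAM,

$$\alpha_i^{\rm SAM}=\frac{s_i+\sum_{j\ne i}s_j\langle\delta_i,\delta_j\rangle\langle h_i,h_j\rangle}{\|G\|_F}.\tag{3}$$

The share of a light example is set by the heavy ones, and it can be negative. Changing the radius alters neither the signs nor the ratios of these effects.

## 4 MAIN RESULTS

From now on $Q=\operatorname{polar}(G)$. All proofs are in Appendix A.

### 4.1 Theory Development

Define the **overlap angles** $\theta_i,\phi_i\in[0,\pi/2]$ by

$$\cos\theta_i=\operatorname{dist}\big(\delta_i,\operatorname{span}\{\delta_j\}_{j\ne i}\big),\qquad\cos\phi_i=\operatorname{dist}\big(h_i,\operatorname{span}\{h_j\}_{j\ne i}\big).$$

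**Theorem 4.1** (Every example is perturbed). *For all positive weights $s_1,\dots,s_b$ and every $i$,*

$$\alpha_i\ge\cos(\theta_i+\phi_i).\tag{4}$$

*The bound is best possible for every pair of angles in $[0,\pi/2)$.*

*More generally, let $G=A+B$ and $\theta,\phi\in[0,\pi/2]$. Suppose unit vectors in the column spaces of $A$ and $B$ have inner product at most $\sin\theta$, and unit vectors in their row spaces have inner product at most $\sin\phi$. Then $\langle Q,A\rangle\ge\cos(\theta+\phi)\|A\|_*$.*

The general form applies to groups of examples and to layers with weight sharing.

The property also characterizes the perturbation. Suppose a rule $P(G)$ with $\|P(G)\|\le1$ satisfies (4) for every batch. Viewing the SVD of $G$ as a batch with zero angles gives $\langle P(G),G\rangle=\|G\|_*$. For full-rank $G$, this forces $P(G)=\operatorname{polar}(G)$.

We next perturb all layers $\mathbf W=(W_l)$ at once, each by the polar factor $Q_l$ of its gradient.

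**Corollary 4.2** (Regularizer). *Let $\mathcal L=\frac1b\sum_i\ell_i$. Suppose that near $\mathbf W$ we have $\nabla_{W_l}\ell_i=u_{il}v_{il}^\top\ne0$, where the vectors $u_{il},v_{il}$ are $C^1$ functions of the weights. Put $\mathcal R=\frac1b\sum_{i,l}\|\nabla_{W_l}\ell_i\|_F$. Then*

$$\nabla\mathcal L(\mathbf W+\rho'\mathbf Q)=\nabla(\mathcal L+\rho'\mathcal R)(\mathbf W)+\frac{\rho'}b\sum_iE_i+o(\rho'),$$

$$|E_i|\le\sum_l(\theta_{il}+\phi_{il})\big(\|Du_{il}\|\,|v_{il}|+|u_{il}|\,\|Dv_{il}\|\big).$$

*The gradient used by layerwise 1-SAM has the same expansion with $E_i=0$.*

The error $E_i$ scales with example $i$'s own derivatives, however large the other examples' gradients are.

Now take one layer and $\mathcal L=\frac12\sum_i(f_i-y_i)^2$ with $C^2$ outputs $f_i$. At a point of zero loss, write $\nabla f_i=\sqrt{w_i}\,\delta_ih_i^\top$ with $w_1\ge\dots\ge w_b>0$, and let $H$ be the Hessian. The curvature measured by OrthoSAM's orthogonal neighborhood is

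$$S_\perp=\max_{P^\top P=\mathbb I}\langle P,HP\rangle.$$

**Corollary 4.3** (Sharpness). *Let $0\le\omega\le\pi/2$.*

*(a) Suppose $\theta_i+\phi_i\le\omega$ for all $i$. For any nonzero residuals $r_i$, the direction $Q=\operatorname{polar}(\sum_ir_i\nabla f_i)$ satisfies*

$$\cos^2\!\omega\,\operatorname{tr}H\le\langle Q,HQ\rangle\le S_\perp\le\operatorname{tr}H.$$

*(b) Suppose only that the angle condition holds within the sub-batch $\{1,\dots,k\}$. Let $\Lambda$ be the largest eigenvalue of the matrix $K_{ij}=\langle\delta_i,\delta_j\rangle\langle h_i,h_j\rangle$. Then*

$$\frac{\cos^2\omega}\Lambda\sum_{j\le k}\lambda_j(H)\le S_\perp\le\Lambda\sum_{j\le n}\lambda_j(H).$$

Along SAM's direction, the curvature ranges between the smallest nonzero eigenvalue and the largest one, depending on the residuals. Under (a), the orthogonal direction captures a fixed fraction of the whole trace for every residual pattern.

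### 4.2 Batches of Any Size

Inequality (4) is uninformative once an example lies in the span of the others. To go further, we model the backward vectors as

$$\delta_i=\Gamma g_i,\qquad\Gamma\text{ has i.i.d. }\mathcal N(0,\Sigma)\text{ columns},\qquad\operatorname{tr}\Sigma=1,\qquad\varepsilon:=\|\Sigma\|.\tag{5}$$

The weights $s_i$ and the unit vectors $g_i,h_i$ are deterministic and arbitrary. The $\delta_i$ thus have unit length in mean square and any correlation pattern $\langle g_i,g_j\rangle$. We keep the notation $\alpha_i=\delta_i^\top Qh_i$.

Let $e_k$ be the $k$-th elementary symmetric polynomial, and let $\lambda$ list the positive eigenvalues of $\Sigma$. Set

$$c(k)=\frac{(k+1)\,e_{k+1}(\lambda)}{e_k(\lambda)}\quad(0\le k\le\operatorname{rank}\Sigma).$$

Put $c(k)=0$ for larger integers and interpolate linearly. For $\Sigma=\mathbb I/m$, this gives $c(k)=(1-k/m)_+$ and $\varepsilon=1/m$.

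**Theorem 4.4** (Share formula). *Under (5), let $M=\sum_is_ig_ih_i^\top$ have compact SVD $\sum_l\sigma_lu_lv_l^\top$, and define*

$$\chi(\sigma)=\frac4\pi\int_0^\infty\sqrt{c\Big(\sum_l\frac{\sigma_l^2x^2}{\sigma^2+\sigma_l^2x^2}\Big)}\;\frac{dx}{(1+x^2)^2}.$$

*Then, for every $i$,*

$$\mathbb E\Big|\alpha_i-\sum_l\chi(\sigma_l)\langle g_i,u_l\rangle\langle v_l,h_i\rangle\Big|\le C\sqrt{\varepsilon\log(n+1)}\,\log\frac e\varepsilon.\tag{6}$$

The error does not depend on the batch size or on the conditioning of $M$. It is optimal up to logarithms: for $b=1$ and $\Sigma=\mathbb I/m$, the share $\alpha_1=|\delta_1|$ already fluctuates on the scale $\sqrt\varepsilon$.

**Corollary 4.5** (Closed form). *Let $m=n$, and let all $\delta_j,h_j$ be independent $\mathcal N(0,\mathbb I/n)$ vectors. For every $b$, all positive weights and every $i$, we have $\mathbb E|\alpha_i-\bar\alpha_i|\le Cn^{-1/2}\log^{3/2}(n+1)$, where*

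$$\bar\alpha_i=\frac4\pi\int_0^\infty\Big(1-\frac1n\sum_{j=1}^b\frac{s_j^2x^2}{s_i^2+s_j^2x^2}\Big)_+\frac{dx}{(1+x^2)^2}.\tag{7}$$

*If $b\le n$, then*

$$\bar\alpha_i=1-\frac1n\sum_{j=1}^b\Big(\frac{s_j}{s_i+s_j}\Big)^2.\tag{8}$$

In (8), a much lighter example costs example $i$ almost nothing, and an equally heavy one costs $1/(4n)$. An arbitrarily heavier one costs at most $1/n$.

### 4.3 Convergence Analysis

Let $f_i(W)=\varphi_i(Wh_i)$ with $|h_i|=1$. Put $r_i=f_i-y_i$, and run (1) on $\mathcal L=\frac12\sum_ir_i^2$.

**Assumptions.**

(A1) **Smoothness.** Each $\varphi_i$ is $\gamma$-Lipschitz and has a $\beta$-Lipschitz gradient.

(A2) **Overlap.** At $W_t$ and $\tilde W_t$ for $t<T$, every $i$ satisfies $|\nabla\varphi_i|\cos(\theta_i+\phi_i)\ge\mu>0$. The angles are those of the vectors $\nabla\varphi_j$ and $h_j$.

**Theorem 4.6** (Per-example convergence). *Under (A1) and (A2), if $\beta(\rho'+\eta)\le\mu/2$, then for every $i$ and every $t\le T$,*

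$$|r_i(W_t)|\le\max\big\{|r_i(W_0)|-t\eta\mu/2,\ \eta\gamma\big\}.$$

The general convergence bound of Anonymous (2026, Theorem 4.3) has a floor proportional to the radius. Under (A2) that floor is absent, and the width and sample size enter only through the constants in the assumptions.

The proof also identifies one way in which the two steps are coupled. Orthogonalized descent acts at full strength on the *sign* of each perturbed residual, so the argument needs an ascent step that preserves every sign. The orthogonal ascent does so by (4). The Euclidean ascent need not, by (3).

## 5 WORKED EXAMPLES

**Isotropic Batches.** Table 1 evaluates (3) and (7). With equal weights, a larger radius would compensate for SAM's smaller shares. With unequal weights, no radius equalizes them.

Table 1: Leading-order shares in the model of Corollary 4.5 as $n\to\infty$.

| Batch | SAM | OrthoSAM | 1-SAM |
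|---|---|---|---|
| $b=n/4$, equal weights | $b^{-1/2}$ | $15/16$ | 1 |
| $b=n$, equal weights | $b^{-1/2}$ | $3/4$ | 1 |
| $b=4n$, equal weights | $b^{-1/2}$ | $3\sqrt3/(4\pi)$ | 1 |
| $b=n/4$, $s_j=2^{-j}$, heaviest example | $\sqrt3/2$ | $1$ | 1 |
| $b=n/4$, $s_j=2^{-j}$, lightest example | $0$ | $3/4$ | 1 |

**Effective Micro-Batch Size.** SAM on $k$ orthogonal gradients of equal norm gives shares $k^{-1/2}$. For equal weights we can therefore read $\bar\alpha^{-2}$ as an effective micro-batch size. It is at most $16/9$ when $b\le n$, and it is asymptotic to $(3\pi/8)^2\,b/n$ as $b/n\to\infty$.

**A Two-Layer Network.** Let $\varphi_i(z)=m^{-1/2}\sum_ka_k\psi(z_k)$ with $a_k=\pm1$, where $\psi$ is non-affine with bounded first and second derivatives. Take orthonormal inputs and standard Gaussian $W_0$, and let $m\to\infty$ with $b$ fixed. The Gram matrix of the vectors $\nabla\varphi_i$ tends to $v\mathbb I+(\mathbb E\psi')^2\mathbf 1\mathbf 1^\top$, where $v=\operatorname{Var}\psi'>0$ and both moments are Gaussian. Here $\phi_i=0$ and $\beta=O(m^{-1/2})$. Hence, with probability tending to one, (A2) holds with $\mu=\sqrt v/2$ throughout any spectral ball of fixed radius around $W_0$.

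## 6 CONCLUSION

Equalizing the singular values of a batch gradient also nearly equalizes its examples, provided their overlaps are small. We proved a sharp form of this statement for arbitrary data, and computed in a Gaussian model how it degrades as the batch outgrows the width. These results connect the orthogonal perturbation to m-sharpness, and its sharpness to the trace and leading eigenvalue sums of the Hessian.

## A ALL PROOFS

### A.1 Proof of Theorem 4.1

Let $\Pi,\Pi'$ project orthogonally onto the column and row spaces of $B$, and put $A_0=(\mathbb I-\Pi)A(\mathbb I-\Pi')$. The two summands of $T=\operatorname{polar}(B)+\operatorname{polar}(A_0)$ have orthogonal column spaces and orthogonal row spaces, so $\|T\|\le1$. Hence

$$\langle Q,A\rangle=\|G\|_*-\langle Q,B\rangle\ge\langle T,G\rangle-\|B\|_*=\|A_0\|_*+\langle\operatorname{polar}(B),A\rangle.$$

Take a compact SVD $A=USV^\top$. The matrices $(\mathbb I-\Pi)U$ and $(\mathbb I-\Pi')V$ have smallest singular values at least $\cos\theta$ and $\cos\phi$. Thus $\|A_0\|_*\ge\cos\theta\cos\phi\,\|A\|_*$. Also,

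$$|\langle\operatorname{polar}(B),A\rangle|\le\sum_kS_{kk}\,|\Pi u_k|\,|\Pi'v_k|\le\sin\theta\sin\phi\,\|A\|_*.$$

This proves the general statement. Taking $A=s_i\delta_ih_i^\top$ gives (4). We used only $\|Q\|\le1$ and $\langle Q,G\rangle=\|G\|_*$, so the result also holds for any semi-orthogonal completion of $Q$.

**Sharpness.** In $\mathbb R^2$, take

$$\delta_1=h_1=(1,0),\qquad\delta_2=(\sin\theta,\cos\theta),\qquad h_2=(-\sin\phi,\cos\phi).$$

Let $s_1=1$ and $s_2\downarrow0$. Since $\det G=s_2\cos\theta\cos\phi>0$, the matrix $Q$ is a rotation. Since $\langle Q,G\rangle=\|G\|_*\to1$, we have $Q_{11}\to1$, and so $Q\to\mathbb I$. Therefore $\alpha_2\to\cos(\theta+\phi)$. In the same example, $\alpha_2^{\rm SAM}\to-\sin\theta\sin\phi$. □

### A.2 Proofs of Corollaries 4.2 and 4.3

**Regularizer.** By (4), both $|Qh_i-\delta_i|$ and $|Q^\top\delta_i-h_i|$ are at most $\sqrt{2-2\alpha_i}\le\theta_i+\phi_i$. For a fixed direction $\Delta$, the product rule gives

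$$\nabla^2\ell_i[\Delta]=\nabla\sum_lu_{il}^\top\Delta_lv_{il}=\sum_l\big[(Du_{il})^\top\Delta_lv_{il}+(Dv_{il})^\top\Delta_l^\top u_{il}\big].$$

For the 1-SAM direction $\Delta_l=u_{il}v_{il}^\top/(|u_{il}||v_{il}|)$, this equals $\nabla\sum_l|u_{il}||v_{il}|$. Replacing $\Delta_l$ by $Q_l$ changes $\Delta_lv_{il}$ by at most $(\theta_{il}+\phi_{il})|v_{il}|$. It changes $\Delta_l^\top u_{il}$ by at most $(\theta_{il}+\phi_{il})|u_{il}|$. A first-order expansion of each $\nabla\ell_i$ proves Corollary 4.2.

**Trace.** We have $\langle P,HP\rangle=\sum_iw_i(\delta_i^\top Ph_i)^2$ and $\operatorname{tr}H=\sum_iw_i$. This convex function of $P$ attains its maximum over the spectral unit ball at a matrix with orthonormal columns. That maximum is therefore $S_\perp$. Each square is at most one. At $P=Q$, each square is at least $\cos^2\omega$, by (4) applied to the vectors $\operatorname{sign}(r_i)\delta_i$. This proves (a).

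**Leading Eigenvalues.** Let $D=\operatorname{diag}(w)$, and set $w_j=0$ for $j>b$. The nonzero eigenvalues of $H$ are those of $D^{1/2}KD^{1/2}$. This matrix has diagonal $w$ and is bounded above by $\Lambda D$. Hence $\lambda_j(H)\le\Lambda w_j$ and $\sum_{j\le n}w_j\le\sum_{j\le n}\lambda_j(H)$.

Part (a) for the sub-batch gives $S_\perp\ge\cos^2\omega\sum_{j\le k}w_j$, which proves the lower bound. If $P^\top P=\mathbb I$, the numbers $(\delta_i^\top Ph_i)^2/\Lambda$ lie in $[0,1]$ and sum to at most $\|P\|_F^2=n$. So $S_\perp\le\Lambda\sum_{j\le n}w_j$, which proves the upper bound. □

### A.3 Three Lemmas

We write $\lambda_J=\prod_{j\in J}\lambda_j$, and similarly $w_I$.

**Lemma A.1.** *The function $c$ is nonincreasing and $\varepsilon$-Lipschitz, and $c(0)=1$.*

*Proof.* For $k\le\operatorname{rank}\Sigma$, draw a $k$-set $J$ with probability $\lambda_J/e_k(\lambda)$, and let $\pi_j(k)=\mathbb P(j\in J)$. Then

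$$c(k)=\mathbb E_J\sum_{j\notin J}\lambda_j=1-\sum_j\lambda_j\pi_j(k).\tag{9}$$

For $k\ge1$ we have $1/\pi_j(k)=1+e_k(\lambda_{-j})/(\lambda_je_{k-1}(\lambda_{-j}))$, where $\lambda_{-j}$ omits $\lambda_j$. By Newton's inequalities, $\pi_j(k)$ is nondecreasing in $k$. Since $\sum_j\pi_j(k)=k$, the difference $c(k)-c(k+1)$ is a convex combination of the $\lambda_j$ whenever $k<\operatorname{rank}\Sigma$. From $\operatorname{rank}\Sigma$ on, $c$ vanishes. □

**Lemma A.2.** *Let $z_1,\dots,z_d$ be i.i.d. $\mathcal N(0,\Sigma)$, and let $S=\sum_lw_lz_lz_l^\top$ with $w_l>0$. Put $N=\min(d,\operatorname{rank}\Sigma)$. Let $\bar a\in(0,1]$ be the unique solution of*

$$\bar a=c\Big(\sum_l\frac{\bar aw_l}{1+\bar aw_l}\Big).$$

*Define $a=\operatorname{tr}\Sigma(\mathbb I+S)^{-1}$ and $q_l=z_l^\top(\mathbb I+S-w_lz_lz_l^\top)^{-1}z_l$. Then $\sqrt a$ and each $\sqrt{q_l}$ are within $C\sqrt{\varepsilon\log(N+1)}$ of $\sqrt{\bar a}$ in $L^2$.*

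*Proof.* Restrict to the range of $\Sigma$ and diagonalize it. Write $[z_1\cdots z_d]=\Sigma^{1/2}X$ with $X$ standard Gaussian. For $|\tau|\le1/(2\varepsilon)$, expansion in principal minors and the Cauchy–Binet formula give

$$D(\tau):=\det(\mathbb I+\tau\Sigma+S)=\sum_{|I|=|J|}w_I\lambda_J\det(X_{JI})^2\prod_{j\notin J}(1+\tau\lambda_j).\tag{10}$$

All terms are nonnegative. Moreover, $\mathbb ED(0)=\sum_{j=0}^NT_j$, where $T_j=j!\,e_j(\lambda)e_j(w)$.

**Locating the Largest Term.** Let $\nu=\sum_l\bar aw_l/(1+\bar aw_l)$. The sequence $\bar a^je_j(w)$ is proportional to the mass function of a sum of independent Bernoulli variables with mean $\nu$. By Darroch (1964), such a mass function is nondecreasing up to $\lfloor\nu\rfloor$ and nonincreasing from $\lceil\nu\rceil$ on.

Now $T_{j+1}=j!\,e_j(\lambda)\,c(j)\,e_{j+1}(w)$. By Lemma A.1, $c(j)\ge\bar a$ for $j\le\nu$ and $c(j)\le\bar a$ for $j\ge\nu$. So $(T_j)$ is also nondecreasing up to $\lfloor\nu\rfloor$ and nonincreasing from $\lceil\nu\rceil$ on. It therefore has a maximizer $k$ with $|k-\nu|\le1$. Since $T_k\ge T_0=1$, we have $k\le N$. Consequently,

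$$|c(k)-\bar a|\le\varepsilon,\qquad\mathbb ED(0)\le(N+1)T_k.\tag{11}$$

**Bounding the Determinant from Both Sides.** Let $\operatorname{Av}$ denote the average over pairs of $k$-sets $(I,J)$ with weights proportional to $w_I\lambda_J$. Define

$$Y=\operatorname{Av}\log\frac{k!}{\det(X_{JI})^2}.$$

Each squared minor is distributed as a product of independent variables $\chi^2_1,\dots,\chi^2_k$. The standard digamma bound gives $\mathbb E\log\chi_j^2\ge\log j-2/j$. Thus $\mathbb EY\le2+2\log N$.

Keep only the terms of size $k$ in (10), and apply Jensen's inequality to $\operatorname{Av}$. Using (9) and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, we obtain

$$\log D(\tau)\ge\log T_k-Y+\tau c(k)-\varepsilon\tau^2c(k).$$

On the other hand, concavity of $\log\det$ gives $\log D(\tau)\le\log D(0)+\tau a$. Put $U=\log(D(0)/T_k)+Y$. Almost surely, for all admissible $\tau$,

$$U\ge\tau(c(k)-a)-\varepsilon\tau^2c(k).$$

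The choice $\tau=\frac{c(k)-a}{2\varepsilon(a+c(k))}$ is admissible and yields

$$\big(\sqrt a-\sqrt{c(k)}\big)^2\le\frac{(a-c(k))^2}{a+c(k)}\le4\varepsilon U.$$

By (11) and Jensen's inequality, $\mathbb EU\le2+3\log(N+1)$. Also $|\sqrt{c(k)}-\sqrt{\bar a}|\le\sqrt\varepsilon$. This proves the claim for $a$.

**The Quadratic Form.** Let $R=(\mathbb I+S-w_lz_lz_l^\top)^{-1}$ and $a'=\operatorname{tr}\Sigma R$. The matrix $R-(\mathbb I+S)^{-1}$ is positive semidefinite, with rank and norm at most one. So $|a'-a|\le\varepsilon$. Given $R$, the variable $q_l$ has mean $a'$ and variance $2\operatorname{tr}[(\Sigma R)^2]\le2\varepsilon a'$. Therefore

$$\mathbb E\big(\sqrt{q_l}-\sqrt{a'}\big)^2\le\mathbb E\frac{(q_l-a')^2}{a'}\le2\varepsilon.$$

The triangle inequality completes the proof. □

For $\sigma>0$ and a function $p\ge0$, define

$$\mathcal I_\sigma[p]=\frac2\pi\int_0^\infty\frac{\sigma p(t)}{t^2+\sigma^2p(t)}\,dt.$$

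**Lemma A.3.** *Let $\Psi:[0,\infty)\to[0,1]$ be continuous and nonincreasing with $\Psi(0)=1$. For $t>0$, let $\bar p(t)$ solve $\bar p=\Psi(\bar p/t^2)$.*

*(i) We have $\mathcal I_\sigma[\bar p]=\frac4\pi\int_0^\infty\sqrt{\Psi(x^2/\sigma^2)}\,(1+x^2)^{-2}dx$.*

*(ii) If a random function $p$ satisfies $\|\sqrt{p(t)}-\sqrt{\bar p(t)}\|_{L^2}\le\xi\le1$ for every $t$, then*

$$\mathbb E\big|\mathcal I_\sigma[p]-\mathcal I_\sigma[\bar p]\big|\le\xi\big(4+\log(1/\xi)\big).$$

*Proof.* (i) Put $y(t)=\bar p(t)/t^2$. The integrand equals

$$\frac1\sigma\int_0^\infty\mathbf 1\{x^2/\sigma^2<y(t)\}\,\frac{2x\,dx}{(1+x^2)^2}.$$

The map $y\mapsto t^2y-\Psi(y)$ is strictly increasing and vanishes at $y(t)$. So the indicator equals one exactly when $t<\sigma\sqrt{\Psi(x^2/\sigma^2)}/x$. Integrating first in $t$ gives the formula.

(ii) Rescale $t$ so that $\sigma=1$. The two integrands then differ by at most

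$$\min\big\{1,\ |\sqrt p-\sqrt{\bar p}|/t,\ |p-\bar p|/t^2\big\}.$$

Also $\mathbb E|p-\bar p|\le\xi(\xi+2)\le3\xi$. Use the three bounds on $(0,\xi)$, $(\xi,1)$ and $(1,\infty)$, respectively. □

### A.4 Proof of Theorem 4.4

Let $\xi=C\sqrt{\varepsilon\log(n+1)}$, with $C\ge2$ large enough for Lemma A.2. The left side of (6) is at most 2, so we may assume $\xi\le1$. We may also assume $M\ne0$.

The vectors $z_l=\Gamma u_l$ are i.i.d. $\mathcal N(0,\Sigma)$, and there are at most $n$ of them. Let $Z$ have columns $\sigma_lz_l$, and let $V$ have columns $v_l$. Then $G=ZV^\top$ and $Q=\operatorname{polar}(Z)V^\top$. Define

$$A_{ll'}=z_l^\top\operatorname{polar}(Z)\,\mathbf e_{l'},\qquad\kappa_l=\langle g_i,u_l\rangle,\qquad\kappa'_l=\langle h_i,v_l\rangle,$$

and let $g^\perp=g_i-\sum_l\kappa_lu_l$. Then

$$\alpha_i=\sum_l\kappa_l\kappa'_lA_{ll}+\sum_{l\ne l'}\kappa_l\kappa'_{l'}A_{ll'}+(\Gamma g^\perp)^\top Qh_i.\tag{12}$$

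The vector $\Gamma g^\perp$ is independent of $Q$, so the last term has second moment at most $\varepsilon$. For the other terms we use

$$\operatorname{polar}(Z)=\frac2\pi\int_0^\infty(t^2\mathbb I+ZZ^\top)^{-1}Z\,dt.$$

Fix $l$, and let $Z_-$ be $Z$ with column $l$ set to zero. The Sherman–Morrison formula gives

$$z_l^\top(t^2\mathbb I+ZZ^\top)^{-1}=\zeta(t)\,z_l^\top(t^2\mathbb I+Z_-Z_-^\top)^{-1},\tag{13}$$

where $\zeta(t)=[1+\sigma_l^2z_l^\top(t^2\mathbb I+Z_-Z_-^\top)^{-1}z_l]^{-1}$ is nondecreasing and lies in $(0,1]$.

**Diagonal Terms.** By (13), $A_{ll}=\mathcal I_{\sigma_l}[q]$ with $q(t)=z_l^\top(\mathbb I+Z_-Z_-^\top/t^2)^{-1}z_l$. Put

$$\Psi(y)=c\Big(\sum_j\frac{y\sigma_j^2}{1+y\sigma_j^2}\Big),$$

and let $\bar a(t)$ solve $\bar a=\Psi(\bar a/t^2)$. Lemma A.2 with weights $\sigma_j^2/t^2$ gives $\|\sqrt{q(t)}-\sqrt{\bar a(t)}\|_{L^2}\le\xi$. Lemma A.3 then yields

$$\chi(\sigma_l)=\mathcal I_{\sigma_l}[\bar a],\qquad\mathbb E|A_{ll}-\chi(\sigma_l)|\le\xi\big(4+\log(1/\xi)\big).\tag{14}$$

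Since $\sum_l|\kappa_l\kappa'_l|\le1$, the same error bound holds for the first sum in (12).

**Off-Diagonal Terms.** Take a compact SVD $Z_-=\sum_j\tau_jx_jy_j^\top$ with $\tau_1\ge\tau_2\ge\cdots$. For $l'\ne l$ we have $Z\mathbf e_{l'}=Z_-\mathbf e_{l'}$, so (13) gives

$$A_{ll'}=\sum_j\zeta_j\langle z_l,x_j\rangle\langle y_j,\mathbf e_{l'}\rangle,\qquad\zeta_j=\frac2\pi\int_0^\infty\frac{\zeta(\tau_ju)}{1+u^2}\,du.$$

The coefficients $\zeta_j$ depend on $z_l$, but they always lie in $[0,1]$ and are nonincreasing in $j$. Summation by parts therefore gives

$$|A_{ll'}|\le\max_k\Big|\sum_{j\le k}\langle z_l,x_j\rangle\langle y_j,\mathbf e_{l'}\rangle\Big|.$$

Condition on $Z_-$. The square of the right side is convex in $z_l$. Its expectation can only increase if we add an independent $\mathcal N(0,\varepsilon\mathbb I-\Sigma)$ vector to $z_l$. The summands are then independent and centered, with total variance at most $\varepsilon$. Doob's $L^2$ inequality yields $\mathbb EA_{ll'}^2\le4\varepsilon$.

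Multiplying each $z_j$ by a sign $\epsilon_j$ preserves the joint law and multiplies $A_{ll'}$ by $\epsilon_l\epsilon_{l'}$. Terms belonging to different unordered pairs are therefore orthogonal in $L^2$. Hence the second sum in (12) has second moment at most

$$2\sum_{l\ne l'}(\kappa_l\kappa'_{l'})^2\,\mathbb EA_{ll'}^2\le8\varepsilon.$$

**Completing the Proof.** Add the three errors and use $\xi\ge\sqrt\varepsilon$ to obtain (6). □

### A.5 Proof of Corollary 4.5

Take $\Sigma=\mathbb I/n$ and $g_j=\mathbf e_j$, and condition on the $h_j$. The preceding proof holds for any matrix $M$ and is linear in the test vector $h_i$. So (6) applies with its error multiplied by $|h_i|$, whose mean is at most one. It remains to compare the main term of (6) with (7). We may assume that $n$ exceeds any fixed constant.

Let $B=M^\top M=\sum_js_j^2h_jh_j^\top$ and $B_-=B-s_i^2h_ih_i^\top$. We have $\langle\mathbf e_i,u_l\rangle=s_i\langle h_i,v_l\rangle/\sigma_l$, and $h_i$ lies in the range of $B$. By (14) and Sherman–Morrison, the main term is

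$$\frac2\pi\int_0^\infty s_i\bar a\,h_i^\top(t^2\mathbb I+\bar aB)^{-1}h_i\,dt=\mathcal I_{s_i}[p],\qquad p(t)=\bar a\,h_i^\top(\mathbb I+\bar aB_-/t^2)^{-1}h_i.$$

Here $\bar a=\bar a(t)$ is the fixed point of the nonincreasing map $F(x)=\frac1n\operatorname{tr}(\mathbb I+xB/t^2)^{-1}$.

Put $\Phi(y)=\sum_j\frac{ys_j^2}{1+ys_j^2}$, and let $a_*(t)\in(0,1]$ solve $a_*=c(\Phi(a_*^2/t^2))$. Apply Lemma A.2 to the vectors $h_j$ with weights $a_*s_j^2/t^2$. Its fixed point is $a_*$, and $N\le n$. Set $q=h_i^\top(\mathbb I+a_*B_-/t^2)^{-1}h_i$. The lemma shows that $\sqrt{F(a_*)}$ and $\sqrt q$ are within $\xi=C\sqrt{\log(n+1)/n}$ of $\sqrt{a_*}$ in $L^2$. The same holds for $\sqrt{\bar a}$, because $\bar a$ lies between $a_*$ and $F(a_*)$.

The map $x\mapsto|x(\mathbb I+x^2B_-/t^2)^{-1/2}h_i|$ is $|h_i|$-Lipschitz. It sends $\sqrt{\bar a}$ to $\sqrt p$ and $\sqrt{a_*}$ to $\sqrt{a_*q}$. Since $\bar a,a_*\le1$, it follows that

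$$|\sqrt p-a_*|\le|\sqrt{\bar a}-\sqrt{a_*}|+\big||h_i|-1\big|+|\sqrt q-\sqrt{a_*}|.$$

The right side has $L^2$ norm at most $3\xi$. Lemma A.3 with $\Psi=(c\circ\Phi)^2$ and $\bar p=a_*^2$ now gives (7) and the stated error.

If $b\le n$, the bracket in (7) is positive, so we can integrate term by term. For $u,v>0$,

$$\int_0^\infty\frac{x^2\,dx}{(x^2+u^2)(x^2+v^2)}=\frac\pi{2(u+v)}.$$

Differentiating in $v$ at $v=1$ gives

$$\frac4\pi\int_0^\infty\frac{x^2\,dx}{(x^2+u^2)(1+x^2)^2}=\frac1{(1+u)^2}.$$

Taking $u=s_i/s_j$ proves (8). □

### A.6 Proof of Theorem 4.6

Consider one step from $W$, and let $\tilde Q=\operatorname{polar}(\nabla\mathcal L(\tilde W))$. The step changes $r_i$ by at most $\eta\gamma$, which settles the case $r_i(W)=0$. By symmetry, assume $r_i(W)>0$.

Changing the signs of other examples, or dropping those with zero residual, does not increase the angles of example $i$. Theorem 4.1 and (A1) therefore give

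$$r_i(\tilde W)\ge r_i(W)+\rho'\mu-\beta\rho'^2/2>0.$$

So example $i$ enters $\nabla\mathcal L(\tilde W)$ with a positive coefficient. A second application of Theorem 4.1 gives $\langle\nabla\varphi_i(\tilde Wh_i),\tilde Qh_i\rangle\ge\mu$. By smoothness, $\langle\nabla\varphi_i(Wh_i),\tilde Qh_i\rangle\ge\mu-\beta\rho'$. Hence

$$-\eta\gamma\le r_i(W^+)\le r_i(W)-\eta(\mu-\beta\rho')+\beta\eta^2/2\le r_i(W)-\eta\mu/2.$$

Thus $|r_i(W^+)|\le\max\{|r_i(W)|-\eta\mu/2,\ \eta\gamma\}$, and induction completes the proof. □

## B LIMITATIONS AND FUTURE WORK

Our results concern the exact polar factor. Finitely many Newton–Schulz steps amplify small singular values by a bounded factor, so uniformity over all weights cannot hold for that approximation. In convolutional and attention layers, each position contributes a term to (2), and the number of terms usually exceeds the width. Theorem 4.4 allows any number of terms, but it assumes that the gradient norms and activations are independent of the Gaussian backward map. This is a modeling assumption for a trained network. Finally, we report no experiments and prove no generalization bound. Whether the connection to 1-SAM accounts for OrthoSAM's accuracy and label-noise gains remains to be tested, for example by measuring shares during training.
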